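# The best posterior contraction exponent of Dirichlet and species sampling hyperpriors in compact Gaussian shift experiments of Sobolev type

Claude

*Autonomous unpublished manuscript*

## Abstract

Majumdar (2007) proved that, in a compact Gaussian shift experiment, the posterior distribution of the mixing distribution concentrates on every fixed Kullback–Leibler neighborhood of the average of the mixing sequence, uniformly over averages in the support of the hyperprior. We determine, up to factors $n^{o(1)}$, how fast the neighborhood may shrink when the parameter set is infinite dimensional of smoothness $s>0$ (for example, a Sobolev ellipsoid) and the hyperprior is a Dirichlet process with a sufficiently spread base measure on that set. The rate is $n^{-\kappa}$, where $\kappa=2s(2s+1)/(4s^2+6s+1)$, and the Kullback–Leibler risk of the posterior mean has the same exponent. No species sampling hyperprior with atoms in the parameter set has a better posterior contraction exponent, whatever its weights and base measure, even if these depend on $n$. Since a mixture of Dirichlet processes attains the minimax exponent $2s/(2s+1)>\kappa$, all these species sampling hyperpriors lose a power of $n$.

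*MSC:* Primary 62F15; 62G20; secondary 62C12; 62C25

*Keywords:* Compound model; Dirichlet process; Hyperprior; Isonormal process; Mixture; Posterior contraction; Species sampling

## 1. Introduction

This paper studies the speed of uniform posterior consistency in mixtures of a Gaussian shift experiment with a compact, infinite dimensional parameter set. We first put the main theorem of Majumdar (2007) in a nonasymptotic form. For parameter sets of Sobolev type, we then find the exact exponent of the rate for Dirichlet hyperpriors with well spread base measures, and prove that no hyperprior with independent and identically distributed (iid) atoms, independent of its weights, improves on it.

We use the following conventions. The integral of $f$ with respect to $\nu$ is $\nu(f)$ or $\nu f$, and $\delta_\theta$ is the unit mass at $\theta$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the parameter set and on quantities declared fixed. Neither they nor the $o(1)$ terms depend on the mixing distributions involved.

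Let $\{P_\theta:\theta\in H\}$ be the Gaussian shift experiment on a real separable Hilbert space $H$. Let $\Theta\subset H$ be compact and let $\Omega$ be the set of Borel probabilities on $\Theta$. For $\omega\in\Omega$, the mixture $P_\omega:=\int P_\theta\,d\omega(\theta)$ has a density $p_\omega$ with respect to $\mu:=P_0$. The data $\underline x=(x_1,\dots,x_n)$ have law $\mathbf P_{\underline\omega}:=P_{\omega_1}\times\dots\times P_{\omega_n}$, and the target is $\bar\omega:=n^{-1}\sum\omega_i$. Equal $\omega_i$ give the empirical Bayes model, and point masses give the compound model. A hyperprior $\Lambda$ on $\Omega$, with topological support $S_\Lambda$, has posterior
$$d\Lambda_{\underline x}(\omega)\propto\prod_{i=1}^n p_\omega(x_i)\,d\Lambda(\omega)$$
and posterior mean $\widehat\Lambda:=\int\omega\,d\Lambda_{\underline x}(\omega)$. Put
$$\mathscr I_\pi(\omega):=P_\pi\ln(p_\pi/p_\omega),\qquad \mathscr V_\varepsilon(\pi):=\{\omega:\mathscr I_\pi(\omega)<\varepsilon\},\qquad \rho(\omega,\pi):=\mu|p_\omega-p_\pi|.$$

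Theorem 3.1 of Majumdar (2007) says that, for fixed $\varepsilon$, $\mathbf P_{\underline\omega}\Lambda_{\underline x}(\mathscr V_\varepsilon(\bar\omega)^c)\to0$ uniformly over $\bar\omega\in S_\Lambda$. Our Theorem 3.1 gives, under the same hypotheses, an exponential bound that allows $\varepsilon$ to shrink. The main results concern sets of smoothness $s$ (Definition 2.1). Put
$$q:=\frac1s+\frac2{2s+1},\qquad \kappa:=\frac2{2+q}=\frac{2s(2s+1)}{4s^2+6s+1}.\tag{1.1}$$
Theorem 3.2 shows that, for Dirichlet hyperpriors with well spread base measures, one may take $\varepsilon=n^{-\kappa+\eta}$ for any $\eta>0$. Theorem 3.3 shows that $\varepsilon=n^{-\kappa-\eta}$ fails for every species sampling hyperprior on $\Omega$, at a single mixing distribution and for all large $n$. Corollary 3.1 treats the Dirichlet posterior mean, and Proposition 3.1 supplies the benchmark exponent $2s/(2s+1)$. For $s=1$ the two exponents are $6/11$ and $2/3$.

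The two terms of $q$ have the following meaning. Approximating a mixture within Hellinger distance $\varepsilon$ can require about $\varepsilon^{-2/(2s+1)}$ light atoms. A component common to all atoms may have to be specified in about $\varepsilon^{-1/s}$ coordinates. A hyperprior with independent atoms pays for this component once per atom, so the two numbers multiply.

Consistency of posterior mixtures in this hierarchy goes back to Datta (1991). Rates for Dirichlet mixtures are known when $H$ is finite dimensional: see Ghosal and van der Vaart (2001; 2017, Theorem 9.9) for iid data, and Ignatiadis and Kankanala (2026), the closest work to ours, for the univariate compound model. Those rates are within logarithmic factors of the minimax rates, for which see Jia et al. (2023), Chen and Wu (2026), and Wang and Li (2026). In Hilbert space, López-Montero et al. (2026) study approximation by finite Gaussian mixtures. Chandra et al. (2023) show that high dimensional atoms can distort Bayesian clustering when the dimension grows at a fixed sample size. We know of no earlier determination of the contraction exponent in the infinite dimensional experiment.

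Section 2 collects facts about the experiment, Section 3 states the results, and Sections 4–6 prove them.

## 2. The Gaussian shift experiment

Under $\mu$ there is an isonormal process $W$ on $H$, and $p_\theta=\exp\{W(\theta)-\|\theta\|^2/2\}$. We use a jointly measurable version. Let $R:=\sup_\Theta\|\theta\|$ and
$$h^2(\omega,\pi):=\mu(\sqrt{p_\omega}-\sqrt{p_\pi})^2,\qquad B(\pi,\varepsilon):=\{\omega\in\Omega:h(\omega,\pi)<\varepsilon\}.$$
The functions $h^2$ and $\mathscr I$ are jointly convex, $h^2(\delta_\theta,\delta_{\theta'})\le\|\theta-\theta'\|^2/4$, and $\mathscr I\le2R^2$ on $\Omega\times\Omega$. The metric $\rho$ metrizes weak convergence (Majumdar, 2007, Proposition 3.1) and $h^2\le\rho\le2h$, so $(\Omega,h)$ is compact.

With $C_0:=18e^{4R^2}$, all $\omega,\pi\in\Omega$ satisfy
$$h^2(\omega,\pi)\le\mathscr I_\pi(\omega)\le P_\pi(p_\pi/p_\omega)-1\le C_0h^2(\omega,\pi).\tag{2.1}$$
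The first two inequalities are standard. The last follows from Theorem 1 of Lee and Ma (2026), which gives it for mixing distributions on the ball of radius $R$ in $\mathbb R^d$, for every $d$. To pass to $H$, condition on the first $d$ coordinates of $W$ in an orthonormal basis. This projects the mixing distributions and does not increase $h$. Martingale convergence and Fatou's lemma finish the argument.

For a signed measure $\nu$ on $\Theta$, let $\|\nu\|_2$ be the $L_2(\mu)$ norm of $\int p_\theta\,d\nu(\theta)$. Since $\mu(p_\theta p_{\theta'})=e^{\langle\theta,\theta'\rangle}$, in the coordinates of any orthonormal basis
$$\|\nu\|_2^2=\sum_\gamma\frac{\nu(\theta^\gamma)^2}{\gamma!},\tag{2.2}$$
where $\gamma$ ranges over finitely supported multi-indices. Write $\Phi(\nu):=(\nu(\theta^\gamma)/\sqrt{\gamma!})_\gamma\in\ell_2$. The same kernel identity gives $\|\delta_\theta\|_2\le C$ and $\|\delta_\theta-\delta_{\theta'}\|_2\le C\|\theta-\theta'\|$ on $\Theta$. The barycenter $b(\omega):=\int\theta\,d\omega(\theta)$ satisfies $\|b(\omega)-b(\pi)\|\le\|\omega-\pi\|_2$ by (2.2).

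**Lemma 2.1.** *Fix $\eta\in(0,1)$. For all $\omega,\pi\in\Omega$,*
$$\|\omega-\pi\|_2\le Ch(\omega,\pi)^{1-\eta},\qquad h(\omega,\pi)\le C\|\omega-\pi\|_2^{1-\eta},\qquad \|b(\omega)-b(\pi)\|\le C\rho(\omega,\pi)^{1-\eta}.$$

**Proof.** By Jensen's inequality, $\mu(p_\omega^t)\le e^{t(t-1)R^2/2}$ for $t\ge1$ and for $t\le0$. Put $X:=|\sqrt{p_\omega}-\sqrt{p_\pi}|$ and $Y:=\sqrt{p_\omega}+\sqrt{p_\pi}$. Then $X\le Y$, and each real power of $Y$ has a uniformly bounded integral. Hölder's inequality applied to
$$X^2Y^2\le X^{2-2\eta}Y^{2+2\eta},\qquad X^2\le(XY)^{2-2\eta}Y^{4\eta-2}$$
gives the first two bounds. For a unit vector $u$,
$$|\langle b(\omega)-b(\pi),u\rangle|=|\mu((p_\omega-p_\pi)W(u))|\le\rho(\omega,\pi)^{1-\eta}\,\big[(P_\omega+P_\pi)|W(u)|^{1/\eta}\big]^\eta,$$
and the last factor is bounded. ∎

**Definition 2.1.** The compact set $\Theta$ has *smoothness* $s>0$ if, for some orthonormal basis $(e_j)_{j\ge1}$ with coordinates $\theta_j$, there are positive numbers $c_j=j^{-s-1/2+o(1)}$ and $\tau_m=m^{-s+o(1)}$ such that
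$$\{\theta:|\theta_j|\le c_j\text{ for all }j\}\subset\Theta,\qquad \sup_{\theta\in\Theta}\sum_{j>m}\theta_j^2\le\tau_m^2.\tag{2.3}$$

Examples are the Sobolev ellipsoids $\{\sum j^{2s}\theta_j^2\le C\}$, the hyperrectangles $\{|\theta_j|\le Cj^{-s-1/2}\}$, and the Besov bodies $B^s_{p,p'}$ with $2\le p\le\infty$ and $1\le p'\le\infty$. In each case one can take $c_j=cj^{-s-1/2}/\ln^2(j+1)$.

**Lemma 2.2.** *Let $\Theta$ have smoothness $s$ and fix $r>1/s$. Then $\Phi(\Omega)$ lies in an ellipsoid whose $N$th largest semi-axis is at most $CN^{-1/r}$. Both $(\Omega,\|\cdot\|_2)$ and $(\Theta,\|\cdot\|)$ have $\delta$-nets with at most $\exp(\delta^{-1/s-o(1)})$ points as $\delta\to0$.*

**Proof.** Choose $s'\in(1/r,s)$ and put $a_j:=j^{-s'}/2$. Summing (2.3) over dyadic blocks gives $\sum\theta_j^2/a_j^2\le C$ on $\Theta$. Therefore
$$\sum_\gamma\frac{\omega(\theta^\gamma)^2}{\gamma!\,a^{2\gamma}}\le\omega\Big(\exp\sum_j\theta_j^2/a_j^2\Big)\le C.$$
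As in Cohen et al. (2010), $\sum_\gamma(a^\gamma)^r=\prod_j(1-a_j^r)^{-1}<\infty$. Hence the $N$th largest $a^\gamma$ is at most $CN^{-1/r}$.

Truncating after $N=\lceil C\delta^{-r}\rceil$ axes and comparing volumes gives a $\delta$-net of $\Omega$ with at most $(C/\delta)^N$ points. Now let $r\downarrow1/s$. The claim for $\Theta$ follows because $\|\theta-\theta'\|\le\|\delta_\theta-\delta_{\theta'}\|_2$. ∎

## 3. Main results

For a hyperprior $\Lambda$, let
$$\varphi_\Lambda(\varepsilon):=\sup_{\pi\in S_\Lambda}\{-\ln\Lambda(B(\pi,\varepsilon))\}.$$
This is finite, because finitely many balls of radius $\varepsilon/2$ centered in $S_\Lambda$ cover $S_\Lambda$, and each has positive mass.

**Theorem 3.1.** *There is a constant $C$, depending only on $R$, such that for every compact $\Theta$, every hyperprior $\Lambda$, and all $n,\varepsilon$ with $n\varepsilon^2\ge\varphi_\Lambda(\varepsilon)$,*
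$$\sup_{\underline\omega:\ \bar\omega\in S_\Lambda}\mathbf P_{\underline\omega}\Lambda_{\underline x}\big(\mathscr V_{C\varepsilon^2}(\bar\omega)^c\big)\le3e^{-n\varepsilon^2}.$$

Holding $\varepsilon$ fixed recovers the main theorem of Majumdar (2007). Theorem 3.1 is an adaptation of standard arguments. The substance of this paper is the matching pair of Theorems 3.2 and 3.3.

Let $\mathscr D(\alpha)$ be the Dirichlet process with finite base measure $\alpha$ on $\Theta$. Call $\alpha$ *well spread* if
$$\inf_{\theta\in\Theta}\alpha\{\theta':\|\theta'-\theta\|<\delta\}\ge\exp(-\delta^{-1/s-o(1)})\qquad(\delta\to0).\tag{3.1}$$
Such measures exist on every set of smoothness $s$. By Lemma 2.2, one can take the sum over $l\ge1$ of $2^{-l}$ times the uniform distribution on a minimal $2^{-l}$-net of $\Theta$.

**Theorem 3.2.** *Let $\Theta$ have smoothness $s$ and let $\Lambda=\mathscr D(\alpha)$ with $\alpha$ well spread. For every $\eta>0$ and all large $n$,*
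$$\sup_{\underline\omega\in\Omega^n}\mathbf P_{\underline\omega}\Lambda_{\underline x}\big(\mathscr V_{n^{-\kappa+\eta}}(\bar\omega)^c\big)\le3\exp(-n^{1-\kappa}).$$

Following Pitman (1996), a *species sampling hyperprior* on $\Omega$ is the law of
$$\omega=\sum_{i\ge1}w_i\delta_{Z_i}+\Big(1-\sum_{i\ge1}w_i\Big)\alpha.\tag{3.2}$$
Here $\alpha$ is a probability on $\Theta$, possibly with atoms, and the $Z_i$ are iid with law $\alpha$. The weights are independent of $(Z_i)$, satisfy $w_i\ge0$ and $\sum w_i\le1$, and otherwise have an arbitrary law. The class contains the Dirichlet processes (Sethuraman, 1994), with or without a prior on the precision. It also contains Pitman–Yor processes, homogeneous normalized random measures, and mixtures of finite mixtures with iid atoms.

**Theorem 3.3.** *Let $\Theta$ have smoothness $s$ and let $\Lambda^{(n)}$, $n\ge1$, be any species sampling hyperpriors on $\Omega$. There is a $\pi\in\Omega$, not depending on $n$, such that for every $\eta>0$ and all large $n$,*
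$$P_\pi^n\,\Lambda^{(n)}_{\underline x}\{\omega:h^2(\omega,\pi)\le n^{-\kappa-\eta}\}\le\exp(-n^{1-\kappa}).\tag{3.3}$$
*In particular, the same bound holds for the posterior mass of $\mathscr V_{n^{-\kappa-\eta}}(\pi)$.*

The next result gives, for these Dirichlet hyperpriors, the exact exponent in Corollaries 3.1 and 3.5 of Majumdar (2007).

**Corollary 3.1.** *Under the hypotheses of Theorem 3.2,*
$$\sup_{\underline\omega}\mathbf P_{\underline\omega}\mathscr I_{\bar\omega}(\widehat\Lambda)=n^{-\kappa+o(1)},\qquad \sup_{\underline\omega}\mathbf P_{\underline\omega}\rho(\widehat\Lambda,\bar\omega)=n^{-\kappa/2+o(1)}.$$
*Both orders are attained under $P_\pi^n$ for one fixed $\pi\in\Omega$, for which also $P_\pi^n\|b(\widehat\Lambda)-b(\pi)\|=n^{-\kappa/2+o(1)}$.*

As a benchmark, we record what the net construction of Ghosal et al. (2000) yields within the mixtures of Dirichlet processes of Antoniak (1974).

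**Proposition 3.1.** *If $\Theta$ has smoothness $s$, some countable mixture of Dirichlet processes satisfies the conclusion of Theorem 3.2 with $2s/(2s+1)$ in place of $\kappa$.*

No estimator has a better exponent than $2s/(2s+1)$, even when the mixing distribution is a point mass in the hyperrectangle of (2.3); see Donoho et al. (1990). Since $\kappa<2s/(2s+1)$ for every $s>0$, the loss in Theorem 3.3 is a power of $n$.

**Remark 3.1.** The lower bound also holds in the compound model. Let $G_n$ be the empirical distribution of $\underline\theta\in\Theta^n$ and let $\mathbf P_{\underline\theta}$ be the corresponding product measure. Then $P_\pi^n=\int\mathbf P_{\underline\theta}\,d\pi^n$ and $\pi^n\|G_n-\pi\|_2^2\le C/n$. By Markov's inequality, for large $n$ some $\underline\theta$ has $\|G_n-\pi\|_2\le C/\sqrt n$ and satisfies (3.3) under $\mathbf P_{\underline\theta}$, with the right side tripled. If $\kappa+\eta<1$, Lemma 2.1 shows that the set in (3.3) eventually contains $\mathscr V_{n^{-\kappa-2\eta}}(G_n)$.

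**Remark 3.2.** We do not determine the factors $n^{o(1)}$. As in Majumdar (2007), hyperpriors live on $\Omega$, so Theorem 3.3 does not address base measures that charge the complement of $\Theta$.

## 4. Proof of Theorem 3.1

We follow the testing method of Ghosal et al. (2000). Put $\pi:=\bar\omega$ and $L_\omega:=\prod_i(p_\omega/p_\pi)(x_i)$. Unequal $\omega_i$ are handled, as in Zhang (2009), by the arithmetic–geometric mean inequality:
$$\mathbf P_{\underline\omega}\prod_if(x_i)=\prod_iP_{\omega_i}f\le(P_\pi f)^n\qquad(f\ge0).\tag{4.1}$$
The second assertion of the next lemma is the device used for lower bounds by Castillo (2008).

**Lemma 4.1.** *Let $B:=B(\pi,\delta)$ have positive $\Lambda$-mass. Outside an event of $\mathbf P_{\underline\omega}$-probability at most $e^{-n\delta^2}$,*
$$\int L_\omega\,d\Lambda\ge\Lambda(B)e^{-(C_0+1)n\delta^2}.$$
*Consequently, for every Borel set $E\subset\Omega$,*
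$$\mathbf P_{\underline\omega}\Lambda_{\underline x}(E)\le e^{-n\delta^2}+e^{(C_0+1)n\delta^2}\Lambda(E)/\Lambda(B).\tag{4.2}$$

**Proof.** By Jensen's inequality, (4.1) and (2.1),
$$\mathbf P_{\underline\omega}\frac{\Lambda(B)}{\int_BL_\omega\,d\Lambda}\le\sup_{\omega\in B}\mathbf P_{\underline\omega}L_\omega^{-1}\le e^{C_0n\delta^2}.$$
Markov's inequality gives the first assertion. The second follows because $\mathbf P_{\underline\omega}L_\omega\le1$ by (4.1). ∎

We use a midpoint version of the Le Cam–Birgé test; compare Baraud (2011).

**Lemma 4.2.** *Let $h(\pi,\omega')\ge r$. There is an event $T$ such that $\mathbf P_{\underline\omega}(T)\le e^{-nr^2/32}$ and $\mathbf P_{\underline\omega}(L_\omega1_{T^c})\le e^{-nr^2/32}$ whenever $h(\omega,\omega')\le r/32$.*

**Proof.** Let $\pi':=(\pi+\omega')/2$, $t:=h(\pi,\pi')$ and $g:=(p_\pi/p_{\pi'})^{1/2}\le\sqrt2$. Convexity of $h^2$ and the triangle inequality give $t\ge(1-2^{-1/2})h(\pi,\omega')\ge r/4$. Direct calculation gives
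$$P_\pi(1/g)=1-t^2/2,\qquad (P_\pi+P_{\omega'})g=2-t^2,\qquad P_{\omega'}(g-1)^2\le2t^2.$$
By Jensen's inequality $P_\pi g\ge1$, so $P_{\omega'}g\le1-t^2$.

Let $u:=h(\omega,\omega')\le t/8$. Write
$$p_\omega-p_{\omega'}=(\sqrt{p_\omega}-\sqrt{p_{\omega'}})^2+2\sqrt{p_{\omega'}}(\sqrt{p_\omega}-\sqrt{p_{\omega'}})$$
and integrate against $g-1$. The Cauchy–Schwarz inequality gives
$$P_\omega g\le1-t^2+u^2+2\sqrt2\,ut\le1-t^2/2.$$
Take $T:=\{\prod g(x_i)\le1\}$, and apply (4.1) with $f=1/g$ and with $f=gp_\omega/p_\pi$. ∎

**Proof of Theorem 3.1.** A maximal $2\varepsilon$-separated subset of $S_\Lambda$ has at most $e^{n\varepsilon^2}$ points, since the $\varepsilon$-balls about its points are disjoint and each has mass at least $e^{-n\varepsilon^2}$. Fix $A\ge64$ with $A^2\ge32(C_0+3)$. Apply Lemma 4.2, with $r=A\varepsilon$, to each point of this subset at distance at least $A\varepsilon$ from $\pi$. Let $T$ be the union of the resulting events.

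Then $\mathbf P_{\underline\omega}(T)\le e^{-n\varepsilon^2}$. Also, every $\omega\in S_\Lambda$ outside $B(\pi,(A+2)\varepsilon)$ satisfies
$$\mathbf P_{\underline\omega}(L_\omega1_{T^c})\le e^{-(C_0+3)n\varepsilon^2}.$$
By Lemma 4.1, $\int L_\omega\,d\Lambda\ge e^{-(C_0+2)n\varepsilon^2}$ outside an event of probability at most $e^{-n\varepsilon^2}$. Hence the expected posterior mass outside $B(\pi,(A+2)\varepsilon)$ is at most $3e^{-n\varepsilon^2}$. By (2.1), we may take $C=C_0(A+2)^2$. ∎

## 5. Proofs of the upper bounds

The first step is to approximate a mixing distribution by one with few atoms. The rounding procedure is of the kind introduced by Beck and Fiala (1981) and randomized by Bansal (2019). Improving the sampling rate $N^{-1/2}$ through compactness goes back to Makovoz (1996).

**Lemma 5.1.** *Let $\Theta$ have smoothness $s$ and fix $r>1/s$. For every $\pi\in\Omega$ and $N\ge1$, some $\pi'\in\Omega$ supported on at most $3N+2$ points satisfies $\|\pi'-\pi\|_2\le CN^{-1/r-1/2}$.*

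**Proof.** The empirical measure of $M$ draws from $\pi$ has mean squared $\|\cdot\|_2$-error at most $C/M$. Taking $M>N$ large, we may therefore assume that $\pi=M^{-1}\sum_{i\le M}\delta_{z_i}$, with repetitions allowed. Let $y_i$ be the component of $\Phi(\delta_{z_i})$ orthogonal to the $N$ longest axes of the ellipsoid in Lemma 2.2. Then $\|y_i\|\le d:=CN^{-1/r}$.

We run a martingale $t\in[0,1]^M$, started at $t^0=(N/M,\dots,N/M)$. It will preserve $\sum t_i$ and the coordinates of $\sum t_i\Phi(\delta_{z_i})$ along those $N$ axes.

Suppose that $M'>2(N+1)$ coordinates of $t$ lie in $(0,1)$. The directions supported on these coordinates that preserve the $N+1$ constraints form a space of dimension greater than $M'/2$. On this space the quadratic form $v\mapsto\|\sum v_iy_i\|^2$ has trace at most $M'd^2$. So it contains a unit vector $v$ with $\|\sum v_iy_i\|^2\le2d^2$. Move to one of the two endpoints of the segment $(t+\mathbb Rv)\cap[0,1]^M$, with probabilities chosen so that the step has mean zero.

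Each step puts another coordinate in $\{0,1\}$. The process thus stops within $M$ steps, at a vector $t^*$ with at most $2(N+1)$ coordinates in $(0,1)$ and at most $N$ coordinates equal to one. By orthogonality of martingale increments,
$$\mathbb E\Big\|\sum_i(t_i^*-t_i^0)y_i\Big\|^2\le2d^2\,\mathbb E|t^*-t^0|^2\le2d^2\,\mathbb E|t^*|^2\le2d^2N.$$
Hence some realization of $\pi':=N^{-1}\sum t_i^*\delta_{z_i}$ has $\|\pi'-\pi\|_2\le d\sqrt{2/N}$. ∎

**Proof of Theorem 3.2.** Fix $\alpha$ and $r>1/s$. Given $\pi$ and a small $\delta$, apply Lemma 5.1 with $N=\lceil\delta^{-2r/(2+r)}\rceil$, so that $\|\pi'-\pi\|_2\le C\delta$.

Partition $\Theta$ into the Voronoi cells of a maximal $\delta$-separated set. Each cell has diameter at most $2\delta$ and contains an open ball of $\Theta$ of radius $\delta/2$. By (3.1), its $\alpha$-mass is at least $a_*:=\exp(-\delta^{-1/s-o(1)})$. Let $U_1,\dots,U_J$, with $J\le3N+2$, be the cells charged by $\pi'$, and let $U_0$ be the union of the others.

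Under $\mathscr D(\alpha)$ we can write $\omega(U_i)=G_i/\sum_{j=0}^JG_j$, with independent gamma variables $G_i$ of shapes $\alpha(U_i)$. Consider the event
$$G_0\le\delta,\qquad \delta/J\le G_i-\pi'(U_i)\le2\delta/J\quad(1\le i\le J).$$
On this event $\sum_{i=0}^J|\omega(U_i)-\pi'(U_i)|\le C\delta$. Since $\theta\mapsto\delta_\theta$ is bounded and Lipschitz in $\|\cdot\|_2$, it follows that $\|\omega-\pi\|_2\le C\delta$.

The gamma density of shape $a\le\alpha(\Theta)$ is $ax^{a-1}e^{-x}/\Gamma(1+a)$, which is at least $ca(\delta/J)^{\alpha(\Theta)}$ on $[\delta/J,3]$. So the event has probability at least
$$c\delta^{\alpha(\Theta)}\big[ca_*(\delta/J)^{\alpha(\Theta)+1}\big]^J\ge\exp\big(-\delta^{-2r/(2+r)-1/s-o(1)}\big).$$

Let $r\downarrow1/s$ and use Lemma 2.1. We obtain $S_\Lambda=\Omega$ and
$$\varphi_\Lambda(\varepsilon)\le\varepsilon^{-q-o(1)}.$$
We may assume $\eta<\kappa$. Since $\kappa q/2=1-\kappa$, Theorem 3.1 applies for large $n$ with $C\varepsilon^2=n^{-\kappa+\eta}$, and gives the result. ∎

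**Proof of Proposition 3.1.** Let $\mathscr N_l$ be a minimal $2^{-l}$-net of $(\Omega,\|\cdot\|_2)$, and put
$$\Lambda:=\sum_{l\ge1}\frac{2^{-l}}{|\mathscr N_l|}\sum_{\pi'\in\mathscr N_l}\mathscr D(4^l\pi').$$
By (2.2) and the variance formula for Dirichlet means, $\|\omega-\pi'\|_2^2$ has expectation at most $e^{R^2}4^{-l}$ under $\mathscr D(4^l\pi')$. Thus every $\|\cdot\|_2$-ball of radius $C2^{-l}$ centered in $\Omega$ has mass at least $2^{-l-1}/|\mathscr N_l|$. Lemmas 2.1 and 2.2 give $S_\Lambda=\Omega$ and $\varphi_\Lambda(\varepsilon)\le\varepsilon^{-1/s-o(1)}$. Now apply Theorem 3.1. ∎

## 6. Proofs of the lower bounds

### 6.1. A family of mixing distributions

For $l\ge1$, split the indices $2^{l+1}<j\le2^{l+2}$ into two sets $I_l$ and $I_l'$, each of size $2^l$. Put
$$\beta_l:=2^{l/2}\min\{c_j:j\in I_l\cup I_l'\}=2^{-l(s+o(1))}.$$
Let $v_{l,1},\dots,v_{l,2^l}$ be the Walsh–Hadamard orthonormal basis of the span of $\{e_j:j\in I_l\}$. Its vectors have coordinates $\pm2^{-l/2}$. For a sign sequence $\sigma=(\sigma_j)$, define the unit vectors
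$$u_l:=2^{-l/2}\sum_{j\in I_l'}\sigma_je_j.$$
Let $\pi_\sigma$ be the law of
$$\sum_{l\ge1}\beta_l(v_{l,i_l}+u_l),\tag{6.1}$$
where the $i_l$ are independent and $i_l$ is uniform on $\{1,\dots,2^l\}$. By (2.3), $\pi_\sigma\in\Omega$. Moreover $\langle b(\pi_\sigma),u_l\rangle=\beta_l$.

The random part of (6.1) forces every nearby mixing distribution to spread its mass over many points.

**Lemma 6.1.** *Fix $0<\eta<1/(2s+1)$. For all small $\varepsilon$, all $\sigma$ and all $\omega\in B(\pi_\sigma,\varepsilon)$, every set of at most $\varepsilon^{-2/(2s+1)+\eta}$ points has $\omega$-mass at most $\varepsilon^{\eta/5}$.*

**Proof.** Choose $k=k(\varepsilon)\to\infty$ so that
$$K:=\prod_{l\le k}2^l=2^{k(k+1)/2}=\varepsilon^{-2/(2s+1)+\eta/2+o(1)}.$$
Then $2^{O(k)}=K^{o(1)}$ and $\bar\beta:=\prod_{l\le k}\beta_l=K^{-s+o(1)}$. Put $d:=\|\omega-\pi_\sigma\|_2$. By Lemma 2.1, $d\le\varepsilon^{1-o(1)}$.

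Let $\xi_{l,i}(\theta):=\langle\theta,v_{l,i}\rangle/\beta_l$ and $\xi_l:=(\xi_{l,i})_i\in\mathbb R^{2^l}$. Under $\pi_\sigma$, the $\xi_l$ are independent and uniformly distributed over the standard basis vectors. For each of the $K$ index vectors $\mathbf i=(i_1,\dots,i_k)$, put $f_{\mathbf i}:=\prod_{l\le k}\xi_{l,i_l}$, so that $\pi_\sigma(f_{\mathbf i})=1/K$. The $\bar\beta f_{\mathbf i}$ are distinct square-free monomials in orthonormal coordinates. By (2.2) and the Cauchy–Schwarz inequality,
$$\sum_{\mathbf i}|\omega(f_{\mathbf i})-1/K|\le\sqrt K\,d/\bar\beta.\tag{6.2}$$

To convert these moments into masses, consider
$$F:=\sum_{l\le k}\Big[\sum_i(\xi_{l,i}^2-\xi_{l,i})^2+\Big(\sum_i\xi_{l,i}-1\Big)^2\Big].$$
This nonnegative polynomial vanishes $\pi_\sigma$-almost surely. In orthonormal coordinates it has degree four, $2^{O(k)}$ terms, and coefficients bounded by $2^{O(k)}$. Hence (2.2) gives
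$$\omega(F)\le2^{O(k)}d.\tag{6.3}$$

Let $U:=\{\theta\in\Theta:F(\theta)\le4^{-k}\}$. Since $|t^2-t|\ge\frac12\operatorname{dist}(t,\{0,1\})$, each $\xi_l$ with $l\le k$ is within $\ell_1$-distance $2^{1+k/2}\sqrt F$ of a zero–one vector. Also $|\sum_i\xi_{l,i}-1|\le\sqrt F$. On $U$, for large $k$, that zero–one vector is therefore unique and has exactly one nonzero entry, say in position $i_l$. This partitions $U$ into sets $U_{\mathbf i}$.

The $\ell_1$ norm is multiplicative under tensor products. So on $U$, for large $k$,
$$\sum_{\mathbf i}|f_{\mathbf i}-1_{U_{\mathbf i}}|\le(1+2^{1+k/2}\sqrt F)^k-1\le2^k\sqrt F.$$
On $\Theta\setminus U$, which has $\omega$-mass at most $4^k\omega(F)$, the same sum equals $\prod_{l\le k}|\xi_l|_1\le\sqrt K R^k/\bar\beta$. Combining these bounds with (6.2) and (6.3), we get
$$\begin{aligned}\Delta:=\sum_{\mathbf i}|\omega(U_{\mathbf i})-1/K|&\le\frac{\sqrt K\,d}{\bar\beta}+2^k\sqrt{\omega(F)}+\frac{4^k\omega(F)\sqrt KR^k}{\bar\beta}\\&\le K^{s+1/2+o(1)}d+K^{o(1)}\sqrt d\ \le\ \varepsilon^{\eta/4-o(1)}.\end{aligned}$$

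A finite set $T$ meets at most $|T|$ of the $U_{\mathbf i}$, and $\omega(U^c)\le\Delta$. Hence $\omega(T)\le|T|/K+2\Delta$. For the sets in the statement, $|T|/K\le\varepsilon^{\eta/2-o(1)}$, and the lemma follows. ∎

### 6.2. Proof of Theorem 3.3

Fix a rational $\eta$ with $0<\eta<\min\{\kappa/2,\,1/(2s+1)\}$. For each $n$, put
$$\varepsilon:=n^{-\kappa/2+\eta},\qquad N:=\lfloor\varepsilon^{-2/(2s+1)+\eta}\rfloor,$$
and let $m=2^l$ be the least power of two that is at least $n^{\kappa/(2s)+6\eta}$. For large $n$ we have $N\ge n^{\kappa/(2s+1)-3\eta}$. Since $\kappa/(2s)+\kappa/(2s+1)=1-\kappa$,
$$Nm\ge n^{1-\kappa+3\eta},\qquad n\varepsilon^2=n^{1-\kappa+2\eta},\qquad \beta_l=n^{-\kappa/2-6s\eta+o(1)}.\tag{6.4}$$
Finally put
$$\zeta:=\beta_l/\tau_m=n^{o(1)},\qquad M:=m\zeta^2/24=m^{1+o(1)}.$$

*Step 1: choice of the signs.* Let $\alpha_n$ be the base probability of $\Lambda^{(n)}$. By Lemma 2.2, for large $n$ we can partition $\Theta$ into at most $\exp(\varepsilon^{-1/s-o(1)})\le e^M$ Borel cells of diameter at most $\varepsilon$. The partition does not depend on $\sigma$. Put
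$$A:=\{\theta\in\Theta:\langle\theta,u_l\rangle\ge\beta_l/2\}.$$

Draw the $\sigma_j$ as independent fair signs. All indices in $I_l'$ exceed $m$. So for each $\theta\in\Theta$, (2.3) and Hoeffding's inequality give
$$\mathbb P_\sigma(\theta\in A)\le e^{-m\zeta^2/8}=e^{-3M}.$$
The sum of $\alpha_n(A\mid Q)$ over the cells $Q$ of positive $\alpha_n$-mass thus has expectation at most $e^{-2M}$. With probability at least $1-e^{-M}$, therefore,
$$\alpha_n(A\mid Q)\le e^{-M}\quad\text{for every such cell }Q.\tag{6.5}$$

The exceptional probabilities are summable in $n$. By the Borel–Cantelli lemma, almost every $\sigma$ satisfies (6.5) for every rational $\eta$ in our range and all sufficiently large $n$. Fix such a $\sigma$ and put $\pi:=\pi_\sigma$.

*Step 2: many atoms must fall in $A$.* Let
$$E:=\{\omega\in B(\pi,\varepsilon):\langle b(\omega),u_l\rangle\ge3\beta_l/4\}.$$
Since $\langle\theta,u_l\rangle\le\tau_m$ on $\Theta$, each $\omega\in E$ satisfies $3\beta_l/4\le\beta_l/2+\tau_m\omega(A)$. Thus $\omega(A)\ge\zeta/4$.

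Represent $\omega\sim\Lambda^{(n)}$ by (3.2). The atoms are iid and independent of the weights, so we may take the weights in decreasing order. Then $Nw_i\le1$ for $i>N$. If $\omega\in E$, Lemma 6.1 gives $\sum_{i\le N}w_i\le\varepsilon^{\eta/5}=o(\zeta)$. By (6.5), also $\alpha_n(A)\le e^{-M}=o(\zeta)$. Hence, for large $n$,
$$\omega\in E\quad\Longrightarrow\quad Y:=\sum_{i>N}Nw_i1_A(Z_i)\ge N\zeta/8.\tag{6.6}$$

*Step 3: the relative prior mass of $E$.* Let $\mathscr G$ be the $\sigma$-field generated by the weights and by the cells containing the $Z_i$. Given $\mathscr G$, the $Z_i$ are independent, and by (6.5) each lies in $A$ with probability at most $e^{-M}$. Using $e^{Mt}-1\le te^M$ for $0\le t\le1$, we find
$$\mathbb E(e^{MY}\mid\mathscr G)\le\prod_{i>N}(1+Nw_i)\le e^N.$$
By Markov's inequality and (6.4),
$$\mathbb P(Y\ge N\zeta/8\mid\mathscr G)\le e^{N-MN\zeta/8}\le\exp(-n^{1-\kappa+3\eta-o(1)}).\tag{6.7}$$

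Let $\tilde\omega$ be obtained from (3.2) by moving each $Z_i$ to a fixed representative of its cell. Then $\tilde\omega$ is $\mathscr G$-measurable, and joint convexity of $h^2$ gives $h(\omega,\tilde\omega)\le\varepsilon/2$. The event $D:=\{h(\tilde\omega,\pi)<3\varepsilon/2\}$ therefore belongs to $\mathscr G$ and satisfies
$$\{\omega\in E\}\subset D\subset\{\omega\in B(\pi,2\varepsilon)\}.$$
Integrating (6.7) over $D$ and using (6.6), we obtain
$$\Lambda^{(n)}(E)\le\exp(-n^{1-\kappa+3\eta-o(1)})\,\Lambda^{(n)}(B(\pi,2\varepsilon)).\tag{6.8}$$

*Step 4: the posterior mass of $E$.* If the ball in (6.8) has prior mass zero, then $E$ has posterior mass zero. Otherwise apply (4.2) with $\delta=2\varepsilon$. Since $n\varepsilon^2=n^{1-\kappa+2\eta}$, in both cases
$$P_\pi^n\Lambda^{(n)}_{\underline x}(E)\le\exp(-n^{1-\kappa})\quad\text{for large }n.\tag{6.9}$$

Suppose now that $h^2(\omega,\pi)\le n^{-\kappa-14s\eta}$. Then $\omega\in B(\pi,\varepsilon)$. By Lemma 2.1 and (6.4), for large $n$,
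$$\|b(\omega)-b(\pi)\|\le\|\omega-\pi\|_2\le n^{-\kappa/2-7s\eta+o(1)}<\beta_l/4.$$
As $\langle b(\pi),u_l\rangle=\beta_l$, it follows that $\omega\in E$. Since $\eta$ can be arbitrarily small, (6.9) proves (3.3). ∎

### 6.3. Proof of Corollary 3.1

By convexity, the bound $\mathscr I\le2R^2$, and Theorem 3.2,
$$\sup_{\underline\omega}\mathbf P_{\underline\omega}\mathscr I_{\bar\omega}(\widehat\Lambda)\le n^{-\kappa+\eta}+6R^2\exp(-n^{1-\kappa})$$
for each $\eta>0$ and large $n$. Pinsker's inequality $\rho^2\le2\mathscr I$, Lemma 2.1 and Jensen's inequality give the other two upper bounds.

For the lower bounds, take $\pi,\eta,\varepsilon,l$ and $E$ from Section 6.2, with $\Lambda^{(n)}=\mathscr D(\alpha)$. By Theorem 3.2, (2.1) and (6.9), the set $E\cup B(\pi,\varepsilon)^c$ has expected posterior mass at most $4\exp(-n^{1-\kappa})$. Outside this set, $\langle b(\omega),u_l\rangle<3\beta_l/4$. Therefore
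$$P_\pi^n\|b(\widehat\Lambda)-b(\pi)\|\ge P_\pi^n\langle b(\pi)-b(\widehat\Lambda),u_l\rangle\ge\frac{\beta_l}4-4R\exp(-n^{1-\kappa})=n^{-\kappa/2-6s\eta+o(1)}.$$
Since $\eta$ can be arbitrarily small, the left side is at least $n^{-\kappa/2-o(1)}$. The third inequality of Lemma 2.1 and Jensen's inequality then give $P_\pi^n\rho(\widehat\Lambda,\pi)\ge n^{-\kappa/2-o(1)}$. Pinsker's inequality gives $P_\pi^n\mathscr I_\pi(\widehat\Lambda)\ge n^{-\kappa-o(1)}$. ∎
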